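# A PONTRYAGIN MAXIMUM PRINCIPLE FOR AGE-STRUCTURED SYSTEMS WITH POINTWISE TERMINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite-dimensional maximum principle with terminal constraints is usually proved under a hypothesis on the endpoint variations, such as finite codimensionality or quasi-solidity. We remove this hypothesis for smooth nonlinear age-structured systems with finitely many aggregate variables, endogenous births, distributed controls, and convexly constrained boundary controls. If the final state of each cohort is restricted to a closed convex set, every optimal process has a nonzero multiplier in $\mathbb R\times L_\infty^*$. For bounded right-hand sides we then describe the multipliers by finite-dimensional tests on single cohorts. Finite codimensionality holds if and only if the cohorts' own sets of variations have widths essentially bounded away from zero. Otherwise degenerate multipliers exist and may be the only ones. Every multiplier is a bounded function on any set of uniformly normal cohorts. For a linear renewal law with Lipschitz fertility vanishing at the maximal age, we obtain bounded adjoint functions for a fully prescribed terminal profile, provided each cohort is normal in proportion to the time for which it is controlled. A birth control example shows that integrable multipliers can disappear when normality is lost at a single cohort.

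**Key words.** Pontryagin maximum principle, age-structured systems, terminal state constraints, finite codimensionality

**AMS subject classifications.** 49K20, 49K27, 35Q93, 92D25

## 1. Introduction

For smooth ordinary differential equations the Pontryagin maximum principle holds for every closed convex target. Yu. V. Egorov [6] showed that this fails in infinite dimensions, and the later theory rests on hypotheses that exclude his example. The standard one, developed by Fattorini [8] and by Li and Yong [14] among others, asks that the difference $\mathcal P-\mathcal S$ of the set of endpoint variations and the target be finite-codimensional. Krastanov, Ribarska, and Tsachev [12] proved the principle in an arbitrary Banach space when $\mathcal P-\mathcal S$ is only *quasi-solid*, that is, when its closure has an interior point relative to its closed affine hull; see also [13]. More recently, finite codimensionality has been reduced to a priori estimates, which must be established for the system at hand [15], [16].

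The work [12] was aimed at age-structured systems. For these, general maximum principles are due to Brokate [2] and to Feichtinger, Tragler, and Veliov [9] when the endpoint is free. Mixed constraints are treated in [17], and finitely many state constraints in [1]. Terminal constraints imposed at every age appear in the literature on birth control going back to Chan and Guo [3], but the authors of [12] doubted the treatment of such constraints in the papers known to them. They verified quasi-solidity in $L_\infty$ for a scalar model whose cohorts do not interact, and named the general age-structured system as their next goal. We are not aware of a later solution of that problem.

We solve it here for smooth systems with finitely many time-dependent aggregates and convex pointwise targets. It turns out that quasi-solidity need not be verified at all: a nonzero multiplier in $\mathbb R\times L_\infty^*$ always exists (Theorem 2.3).

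As in finite dimensions, a multiplier may be degenerate, in the sense that it annihilates all variations. It may also fail to be a function. We therefore attach to each cohort two numbers, computed from a finite-dimensional linear system. For bounded right-hand sides, the first decides exactly when $\mathcal P-\mathcal S$ is finite-codimensional, and the second locates the singular part of every multiplier (Theorem 2.5). One basic problem fails both tests: steering a population to a given age profile by a distributed control, where the youngest cohorts have almost no time to be controlled. For a linear renewal law and a suitably scaled normality condition, we nevertheless obtain the classical principle with bounded adjoint functions (Theorem 2.7).

The reason for Theorem 2.3 is that the interaction between cohorts is compact with respect to convergence in measure. If every cohort has a uniformly wide set of its own variations, this prevents approximate multipliers from vanishing by oscillation. If not, it lets us build approximate multipliers with disjoint supports, and these have a nonzero cluster point in $L_\infty^*$.

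Several ingredients are borrowed. The combination of Ekeland's principle [7] with diffuse control variations follows [12], [14]. Our variations must be diffuse along cohorts and along time slices at once, and for this we use a known theorem on sets with given marginals [10], [11]. Finitely additive multipliers are familiar from mixed constraints [5]. Identifying such multipliers with functions under a regularity condition is the approach of [17], and of Colonius [4] for delay equations with a function space end condition.

Section 2 contains the problem and the three theorems. The main one is proved in section 3 and the other two in section 4. Section 5 is devoted to birth control.

## 2. Statement of the problem and formulation of the results

Let $T>0$ be the horizon and $\omega>0$ the maximal age. Instead of a state $y(t,a)$ satisfying $(\partial_t+\partial_a)y=f$, we use $x(t,\sigma):=y(t,t-\sigma)$, where $\sigma$ is the birth date of a cohort. We set
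$$\Sigma:=(-\omega,T),\qquad \Sigma_t:=(t-\omega,t),\qquad Q:=\{(t,\sigma):0<t<T,\ \sigma\in\Sigma_t\}.$$
The cohort $\sigma$ is present during the interval $I_\sigma=[b(\sigma),e(\sigma)]$ of length $\ell(\sigma)$, where $b(\sigma):=\max\{\sigma,0\}$ and $e(\sigma):=\min\{\sigma+\omega,T\}$. We write $x^b(\sigma):=x(b(\sigma),\sigma)$ and $x^e(\sigma):=x(e(\sigma),\sigma)$. Thus $x^e$ comprises both $y(T,\cdot)$ and $y(\cdot,\omega)$. The problem is
$$J(u,v):=\int_\Sigma g(\sigma,x^e(\sigma))\,d\sigma\to\min\tag{2.1}$$
subject to
$$\begin{aligned}
\dot x(t,\sigma)&=f(t,\sigma,x(t,\sigma),q(t),u(t,\sigma)),\\
x^b(\sigma)&=\varphi(\sigma,q(\sigma),v(\sigma)),\\
q(t)&=\int_{\Sigma_t}h(t,\sigma,x(t,\sigma),q(t),u(t,\sigma))\,d\sigma,
\end{aligned}\tag{2.2}$$
$$x^e(\sigma)\in S(\sigma)\quad\text{for a.e. }\sigma\in\Sigma.\tag{2.3}$$
Here $x\in\mathbb R^n$, $q\in\mathbb R^m$, and the dot means $\partial/\partial t$. For $\sigma<0$ the function $\varphi$ gives the initial data and does not depend on $q$. The controls range over the sets $\mathcal U$ and $\mathcal V$ of all measurable maps $u:Q\to U$ and $v:\Sigma\to V$.

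A *process* is a control pair $w=(u,v)$ together with a bounded measurable solution $(x,q)$ of (2.2), with $x(\cdot,\sigma)$ absolutely continuous for a.e. $\sigma$. We use the distance
$$d(w,w'):=\operatorname*{ess\,sup}_\sigma\frac{\operatorname{meas}\{t\in I_\sigma:u\ne u'\}}{\ell(\sigma)}+\operatorname*{ess\,sup}_t\operatorname{meas}\{\sigma\in\Sigma_t:u\ne u'\}+\|v-v'\|_\infty .$$
Throughout, $(\bar x,\bar q,\bar w)$ is a locally optimal process. This means that it satisfies (2.3) and minimizes $J$ among the processes satisfying (2.3) for which $d(w,\bar w)+\|x-\bar x\|_\infty+\|q-\bar q\|_\infty$ is sufficiently small. We assume the following.

**(H1)** $U$ is a separable metric space, $V$ is a compact convex subset of a Euclidean space, and $S(\cdot)$ is a measurable multifunction with closed convex values.

**(H2)** The functions $f,h,\varphi,g$ are measurable in $(t,\sigma)$, and $f,h$ are continuous in $u$. There are constants $R_0>\max\{\|\bar x\|_\infty,\|\bar q\|_\infty\}$, $M$, $\kappa<1$, and a measurable function $\mu(\sigma)\ge1$ with $\mu\ell\le M$, such that the following holds for $|x|,|q|\le R_0$. The functions $f/\mu$, $h$, $\varphi$, $g$ are differentiable in those of the variables $x,q,v$ on which they depend. They and their first derivatives are bounded by $M$. The derivatives have a modulus of continuity $\varpi$ in $(x,q,v)$, uniformly in $(t,\sigma,u)$. Finally, $\omega|h_q|\le\kappa$.

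**Remark 2.1.** The usual case is $\mu\equiv1$; unbounded $\mu$ will be needed to prove Theorem 2.7. The condition on $h_q$ makes the last equation in (2.2) solvable. It holds if $h$ is independent of $q$, and after rescaling if the dependence is strictly triangular. Integral costs reduce to (2.1) by adding a state component.

A bar denotes evaluation along the optimal process. We put
$$\Delta f(t,\sigma,u):=f(t,\sigma,\bar x(t,\sigma),\bar q(t),u)-\bar f(t,\sigma)$$
and define $\Delta h$ likewise. Let $X:=L_\infty(\Sigma;\mathbb R^n)$ and $\mathcal S:=\{s\in X:s(\sigma)\in S(\sigma)\text{ a.e.}\}$. Let $\mathcal F$ be the space of triples $F=(\alpha,\beta,\gamma)$ with
$$(\ell\alpha,\beta,\gamma)\in L_\infty(Q;\mathbb R^n)\times X\times L_\infty(0,T;\mathbb R^m),$$
equipped with the norm and the weak\* topology of this product. For $F\in\mathcal F$ the linearized system
$$\dot z=\bar f_xz+\bar f_qr+\alpha,\qquad z^b=\bar\varphi_qr+\beta,\qquad r(t)=\int_{\Sigma_t}(\bar h_xz+\bar h_qr(t))\,d\sigma+\gamma(t)\tag{2.4}$$
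has a unique bounded solution (see Step 1 below). We set $z^0:=\int_\Sigma\bar g_xz^e\,d\sigma$.

The *adjoint state* of a pair $(\psi^0,\xi)\in\mathbb R\times X^*$ is the element $(\psi,\chi,\eta)\in\mathcal F^*$ defined by transposition:
$$\langle\psi,\alpha\rangle+\langle\chi,\beta\rangle+\langle\eta,\gamma\rangle=\psi^0z^0+\langle\xi,z^e\rangle\quad\text{for all }F\in\mathcal F.\tag{2.5}$$
If $\xi$ is an integrable function $\nu$, then $\psi,\chi,\eta$ are functions and solve the classical adjoint system
$$\begin{aligned}
&-\dot\psi=\bar f_x^*\psi+\bar h_x^*\eta,\qquad \psi^e=\psi^0\bar g_x^*+\nu,\qquad\chi=\psi^b,\\
&\eta(t)=\bar\varphi_q(t)^*\psi(t,t)+\int_{\Sigma_t}(\bar f_q^*\psi+\bar h_q^*\eta(t))\,d\sigma .
\end{aligned}\tag{2.6}$$

**Definition 2.2.** A pair $(\psi^0,\xi)$ is a *multiplier* if $\psi^0\le0$ and
$$\langle\xi,s-\bar x^e\rangle\ge0\quad\text{for each }s\in\mathcal S,\tag{2.7}$$
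$$\langle\psi,\Delta f(u)\rangle+\Big\langle\eta,\int_{\Sigma_t}\Delta h(u)\,d\sigma\Big\rangle\le0\quad\text{for each }u\in\mathcal U,\tag{2.8}$$
$$\langle\chi,\bar\varphi_v(v-\bar v)\rangle\le0\quad\text{for each }v\in\mathcal V.\tag{2.9}$$

Our main result requires nothing beyond (H1) and (H2).

**Theorem 2.3.** *Let* (H1) *and* (H2) *hold. Then there exists a multiplier $(\psi^0,\xi)\ne(0,0)$. For every multiplier, the densities $\psi_a,\chi_a,\eta_a$ of the countably additive parts of its adjoint state satisfy*
$$H(t,\sigma,\bar u(t,\sigma))=\max_{u\in U}H(t,\sigma,u)\ \text{ a.e. in }Q,\qquad \max_{v\in V}\chi_a\cdot\bar\varphi_v(v-\bar v)=0\ \text{ a.e. in }\Sigma,\tag{2.10}$$
*where $H(t,\sigma,u):=\psi_a(t,\sigma)\cdot f(t,\sigma,\bar x,\bar q,u)+\eta_a(t)\cdot h(t,\sigma,\bar x,\bar q,u)$.*

Let $\Xi$ be the set of all $\theta=(\{u_i\}_{i=1}^k,\{\lambda_i\}_{i=1}^k,v')$, where $k\ge1$, $u_i\in\mathcal U$, $v'\in\mathcal V$, and $\lambda_i:Q\to[0,1]$ are measurable with sum $1$. Denote by $(z_\theta,r_\theta)$ the solution of (2.4) for
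$$F_\theta:=\Big(\sum_i\lambda_i\Delta f(u_i),\ \ \bar\varphi_v(v'-\bar v),\ \int_{\Sigma_t}\sum_i\lambda_i\Delta h(u_i)\,d\sigma\Big),$$
and put $\mathcal P:=\{z^e_\theta:\theta\in\Xi\}$. A multiplier is *degenerate* if $\psi^0=0$ and $\xi$ vanishes on $\mathcal P-\mathcal S+\bar x^e$. As in [14], a convex set is *finite-codimensional* if it is quasi-solid and its closed affine hull has finite codimension.

We next describe the variations that act directly on one cohort. Let $\Phi(t,\sigma)$ be the transition matrix of $\dot z=\bar f_x(\cdot,\sigma)z$ from time $t$ to time $e(\sigma)$. Put $S_1(\sigma):=\{s\in S(\sigma):|s-\bar x^e(\sigma)|\le1\}$. Let $\Psi(\sigma):=0$ for $\sigma<0$, and
$$\Psi(\sigma):=\Phi^b(\sigma)\bar\varphi_q(\sigma)\Big(I-\int_{\Sigma_\sigma}\bar h_q(\sigma,\sigma')\,d\sigma'\Big)^{-1}\quad\text{for }\sigma>0.$$
Terms containing $\Psi(\sigma)$ are omitted when $\sigma<0$.

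**Definition 2.4.** For $\nu\in\mathbb R^n$ let
$$\begin{aligned}
\delta(\sigma,\nu):={}&\int_{I_\sigma}\sup_{u\in U}\nu\cdot\Phi(t,\sigma)\Delta f(t,\sigma,u)\,dt+\int_{\Sigma_\sigma}\sup_{u\in U}\nu\cdot\Psi(\sigma)\Delta h(\sigma,\sigma',u)\,d\sigma'\\
&+\max_{v\in V}\nu\cdot\Phi^b(\sigma)\bar\varphi_v(\sigma)(v-\bar v(\sigma))+\max_{s\in S_1(\sigma)}\nu\cdot(\bar x^e(\sigma)-s).
\end{aligned}$$
The *width* and the *normality index* of the cohort $\sigma$ are
$$\mathfrak w(\sigma):=\min_{|\nu|=1}\big(\delta(\sigma,\nu)+\delta(\sigma,-\nu)\big),\qquad\mathfrak n(\sigma):=\min_{|\nu|=1}\delta(\sigma,\nu).$$

The four terms account for the control during the cohort's life, the control of its parents at its birth date, the boundary control, and the target. The function $\delta(\sigma,\cdot)$ is the support function of a convex subset of $\mathbb R^n$ that contains $0$ and is bounded uniformly in $\sigma$. The width of this set is $\mathfrak w(\sigma)$, and $\mathfrak n(\sigma)$ is the radius of the largest ball about $0$ inside it.

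**Theorem 2.5.** *Let* (H1) *and* (H2) *hold with $\mu\equiv1$.*

(a) *The set $\mathcal P-\mathcal S$ is finite-codimensional in $X$ if and only if $\operatorname{ess\,inf}\mathfrak w>0$. If $\operatorname{ess\,inf}\mathfrak w=0$, the degenerate multipliers form an infinite-dimensional space.*

(b) *There is a constant $C$ such that, for every multiplier and every $c>0$, the restriction of $\xi$ to $\{\mathfrak n\ge c\}$ is a function bounded by $C(|\psi^0|+\|\xi\|)/c$. In particular, if $\operatorname{ess\,inf}\mathfrak n>0$, then* (2.6), (2.7), *and* (2.10) *hold with bounded functions $\xi=\nu,\psi,\chi,\eta$ and with $(\psi^0,\nu)\ne(0,0)$.*

**Remark 2.6.** When $\operatorname{ess\,inf}\mathfrak w=0$, Theorem 2.3 by itself does not restrict the optimal control, and nondegenerate multipliers need not exist. Take $T=\omega=1$, $U=[-1,1]$, $h=u$, $\varphi=0$, $\dot x_1=q$, $\dot x_2=p(t)q$, $g=x_2$, and require $x_1^e(\sigma)=0$ for $\sigma<0$. The constraint forces $q=0$, so $\bar u=0$ is optimal. Conditions (2.7) and (2.8), with $u=\pm r(t)$, give
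$$\Big|\psi^0\int_0^1pr\,dt\Big|\le\|\xi\|\max_t\Big|\int_0^tr\,ds\Big|.$$
If $p$ is continuous and not of bounded variation, then $\psi^0=0$. As $\mathcal P$ and $\mathcal S-\bar x^e$ are symmetric, every multiplier is degenerate.

In the setting of the next theorem $\mathfrak w(\sigma)\to0$ as $\sigma\to T$, but the resulting degeneracy can be removed.

**Theorem 2.7.** *Let* (H1) *and* (H2) *hold with $\mu\equiv1$. Let $q=(q^1,q^2)$ with $q^1\in\mathbb R^n$, and suppose that the births obey the renewal law*
$$\varphi(\sigma,q,v)=q^1\ \ (\sigma>0),\qquad h^1(t,\sigma,x,q,u)=B(t-\sigma)x,$$
*where the matrix function $B$ is Lipschitz on $[0,\omega]$ and $B(\omega)=0$. Let the whole profile at time $T$ be prescribed: $S(\sigma)$ is a point for $\sigma\in\Sigma_T$, and $S(\sigma)=\mathbb R^n$ otherwise. Assume that for some $c>0$*
$$\int_{I_\sigma}\sup_{u\in U}\nu\cdot\Phi(t,\sigma)\Delta f(t,\sigma,u)\,dt\ge c\,\ell(\sigma)|\nu|\quad\text{for all }\nu\in\mathbb R^n\text{ and a.e. }\sigma\in\Sigma_T.\tag{2.11}$$
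*Then there is a nonzero multiplier for which $\xi$ and the adjoint state are bounded functions.*

For example, consider scalar harvesting, $\dot x=-(m_0(t,\sigma,q)+u)x$ with $0\le u\le1$, and let the target profile be bounded below by a positive constant. Then (2.11) says that the mean of $\bar u(\cdot,\sigma)$ over $I_\sigma$ stays away from $0$ and $1$. This allows bang-bang controls.

## 3. Proof of the main result

We proceed in nine steps. The letter $C$ denotes constants depending only on the data and the optimal process. The space $\mathbb R\times X$ carries the maximum norm. We use the standard measurable selection theorems [18, Chap. 14].

**Step 1. Estimates for the state and adjoint equations.** Fix $R_1<R_0$ larger than $\|\bar x\|_\infty$ and $\|\bar q\|_\infty$. Take smooth radial maps of $\mathbb R^n$ and $\mathbb R^m$ into the balls of radius $R_0$ that are the identity on the balls of radius $R_1$ and have Lipschitz derivatives of norm at most $1$. Composing the data with them, we may assume (H2) for all $x$ and $q$. By (3.2) below, local optimality is preserved.

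Put $W(t):=1+\int_{\Sigma_t}\mu\,d\sigma$. This function is integrable, because $\int_0^TW\,dt=T+\int_\Sigma\mu\ell\,d\sigma$.

**Lemma 3.1.** *Let $z$ and $r$ be bounded and measurable, with $r(\sigma):=0$ for $\sigma<0$. Let $A,\Gamma\ge0$ and*
$$|z(t,\sigma)|\le A(\sigma)+C|r(\sigma)|+C\mu(\sigma)\int_{b(\sigma)}^t(|z(s,\sigma)|+|r(s)|)\,ds,$$
$$|r(t)|\le\Gamma(t)+\kappa|r(t)|+C\int_{\Sigma_t}|z(t,\sigma)|\,d\sigma .$$
*Then, with $\Theta:=\|A\|_1+\int_0^TW\Gamma\,dt$,*
$$\int_{\Sigma_t}|z|\,d\sigma\le C\Theta,\qquad|r|\le C(\Gamma+\Theta),\qquad|z(t,\sigma)|\le C\Big(A(\sigma)+|r(\sigma)|+\mu(\sigma)\int_{b(\sigma)}^t|r|\,ds\Big).$$
*In particular, $\|z\|_\infty+\|r\|_\infty\le C(\|A\|_\infty+\|\Gamma\|_\infty)$.*

*Proof.* The third estimate is the Gronwall inequality along a cohort, since $\mu\ell\le M$. Integrating it over $\Sigma_t$ gives
$$\int_{\Sigma_t}|z(t,\sigma)|\,d\sigma\le C\Big(\|A\|_1+\int_0^tW|r|\,ds\Big).\tag{3.1}$$
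Insert $(1-\kappa)|r|\le\Gamma+C\int|z|\,d\sigma$ and apply the Gronwall inequality again. This proves the first estimate, and the others follow. □

Given a bounded $q$, solve the first two equations of (2.2) and evaluate the right-hand side of the third. By the argument for (3.1), changing $q$ by $r$ changes the result by at most $\kappa|r(t)|+C\int_0^tW|r|\,ds$. This map is therefore a contraction for the supremum norm with weight $\exp(-k\int_0^tW)$ when $k$ is large. So (2.2) is uniquely solvable for each $w$, and the same proof applies to (2.4). Lemma 3.1 with $A=\Gamma=Cd(w,w')$ gives
$$\|x-x'\|_\infty+\|q-q'\|_\infty\le Cd(w,w').\tag{3.2}$$
For (2.4) it gives
$$\|z\|_\infty+\|r\|_\infty\le C\Big(\operatorname*{ess\,sup}_\sigma\max_{t\in I_\sigma}\Big|\int_{b(\sigma)}^t\alpha\,ds\Big|+\|\beta\|_\infty+\|\gamma\|_\infty\Big).\tag{3.3}$$
If $\mu\equiv1$, then $W$ is constant, and we also have
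$$|z^0|+\|r\|_1+\sup_t\int_{\Sigma_t}|z|\,d\sigma\le C(\|\alpha\|_1+\|\beta\|_1+\|\gamma\|_1).\tag{3.4}$$

Now let $\nu\in L_1$. Given $\eta\in L_1$, solve the first line of (2.6) and evaluate the right-hand side of the second. This is an affine map of $L_1$ whose linear part is bounded pointwise by $\kappa|\eta(t)|+CW(t)\int_t^T|\eta|\,ds$. It is a contraction for the $L_1$ norm with weight $\exp(k\int_0^tW)$ when $k$ is large. Hence (2.6) has a solution, and integration of $\psi\cdot\dot z$ by parts along the cohorts shows that it satisfies (2.5). Since $|\psi|\le C(|\psi^0|+|\nu|+\|\eta\|_1)$, the solution is bounded when $\nu$ is bounded and $\mu\equiv1$.

**Step 2. Sets with two prescribed marginals.** The following fact is known [10], [11]. We include its short proof.

**Lemma 3.2.** *Let $E\subset\mathbb R^2$ be bounded and measurable, and let $m_0,\dots,m_k:E\to[0,1]$ be measurable with sum $1$. There is a measurable partition $E_0,\dots,E_k$ of $E$ such that $\mathbf 1_{E_i}$ and $m_i\mathbf 1_E$ have equal integrals over almost every line parallel to either coordinate axis.*

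*Proof.* The tuples of $[0,1]$-valued functions on $E$ with sum $1$ and the given line integrals form a nonempty convex weak\* compact set. Take an extreme point. If it does not consist of indicator functions, two of its components exceed some $c>0$ on a set $E'$ of positive measure.

By continuity of translations in $L_1$, there are $a>0$ and a set $N\subset E'$ of positive measure and diameter less than $a$ whose translates by $(a,0)$, $(0,a)$, and $(a,a)$ also lie in $E'$. The function
$$c\big(\mathbf 1_N-\mathbf 1_{N+(a,0)}-\mathbf 1_{N+(0,a)}+\mathbf 1_{N+(a,a)}\big)$$
has zero line integrals. It can be added to either of the two components and subtracted from the other, which contradicts extremality. □

**Step 3. Diffuse variations and their effect on the endpoint.** Put $G(w):=(J(w),x^e)\in\mathbb R\times X$. Let $Z_\theta(w)$ be the pair $(z^0_\theta,z^e_\theta)$ computed along the process of $w$ in place of the optimal one. Estimate (3.3) holds along every process.

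**Lemma 3.3.** (a) *For each $w$ and $\theta\in\Xi$ there are control pairs $w^\rho$, $0<\rho<1$, such that*
$$d(w^\rho,w)\le C\rho,\qquad G(w^\rho)=G(w)+\rho Z_\theta(w)+o(\rho).$$
(b) *We have $\sup_{\theta\in\Xi}\|Z_\theta(w)-Z_\theta(\bar w)\|\to0$ as $d(w,\bar w)\to0$.*

*Proof.* (a) Let $(x,q)$ correspond to $w=(u,v)$. Omitting $(t,\sigma)$, put $f_i:=f(x,q,u_i)-f(x,q,u)$ and $h_i:=h(x,q,u_i)-h(x,q,u)$. Cut $Q$ into finitely many strips by dividing every $I_\sigma$ into the same number of equal parts, of relative length at most $\rho^2$. Cut each strip into finitely many measurable pieces on which the bounded functions $\ell f_i$ and $h_i$ oscillate by at most $\rho^2$.

On each piece apply Lemma 3.2 with $m_0=1-\rho$ and $m_i=\rho\lambda_i$. Let $E_i$ be the union of the resulting sets with index $i$. Define $u^\rho:=u$ on $E_0$, $u^\rho:=u_i$ on $E_i$ for $i\ge1$, and $v^\rho:=v+\rho(v'-v)$. Then $d(w^\rho,w)\le C\rho$. Replacing $\ell f_i$ and $h_i$ by constants on each piece, we obtain, for a.e. $\sigma$ and all $t\in I_\sigma$ in the first inequality and for a.e. $t$ in the second,
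$$\Big|\int_{b(\sigma)}^t\sum_{i\ge1}(\mathbf 1_{E_i}-\rho\lambda_i)f_i\,ds\Big|\le C\rho^2,\qquad\Big|\int_{\Sigma_t}\sum_{i\ge1}(\mathbf 1_{E_i}-\rho\lambda_i)h_i\,d\sigma\Big|\le C\rho^2.\tag{3.5}$$
Indeed, after the replacement the second integral vanishes, and only one incomplete strip contributes to the first.

By (3.2) and (H2), with the derivatives taken at $(x,q,u)$,
$$\Big|f(x^\rho,q^\rho,u^\rho)-f(x,q,u)-f_x(x^\rho-x)-f_q(q^\rho-q)-\sum_{i\ge1}\mathbf 1_{E_i}f_i\Big|\le C\mu\rho\big(\varpi(C\rho)+\mathbf 1_{Q\setminus E_0}\big).$$
The integral of the right-hand side over $I_\sigma$ is $o(\rho)$ uniformly in $\sigma$. The same bound without $\mu$ holds for $h$, and its integral over $\Sigma_t$ is $o(\rho)$ uniformly in $t$. The remainder for $\varphi$ is at most $C\rho\varpi(C\rho)$.

Together with (3.5), this shows that $(x^\rho-x-\rho z_\theta,\ q^\rho-q-\rho r_\theta)$ solves the linearized system with a forcing for which the right-hand side of (3.3) is $o(\rho)$. Expanding $g$ finishes the proof of (a).

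(b) By (3.3), the pairs $(z_\theta,r_\theta)$ are bounded uniformly in $\theta$ and $w$. Put $d_0:=d(w,\bar w)$. The pair computed along $w$ solves (2.4) with the forcing $F_\theta$ plus an error. By (3.2), the error in $\alpha$ is at most $C\mu(d_0+\varpi(Cd_0)+\mathbf 1_{\{u\ne\bar u\}})$. The errors in $\beta$ and $\gamma$ are at most $C(d_0+\varpi(Cd_0))$. Now apply (3.3). □

**Step 4. The origin is not interior to the set of augmented variations.** Let $\mathcal S_1$ be the set of measurable selections of $S_1(\cdot)$, and define the convex set
$$\mathcal C:=\{(z^0_\theta+a,\ z^e_\theta+\bar x^e-s):\ \theta\in\Xi,\ 0\le a\le1,\ s\in\mathcal S_1\}.$$

*The multipliers are exactly the functionals that are nonpositive on $\mathcal C$.* Indeed, such a functional satisfies Definition 2.2, as we see by varying $a$, $s$, $u$, and $v$ separately. For the converse, fix $\theta$. For $j=0,\dots,N-1$ let $u^{(j)}$ equal $u_i$ where $\lambda_1+\dots+\lambda_{i-1}\le j/N<\lambda_1+\dots+\lambda_i$. The average of the forcings of the pairs $(u^{(j)},v')$ tends to $F_\theta$ in norm as $N\to\infty$. So (2.8) and (2.9) imply $\psi^0z^0_\theta+\langle\xi,z^e_\theta\rangle\le0$.

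**Lemma 3.4.** *The origin is not an interior point of $\operatorname{cl}\mathcal C$.*

*Proof.* The metric $d$ is complete. Indeed, if $\sum d(w_k,w_{k+1})<\infty$, then $u_k(t,\sigma)$ is eventually constant almost everywhere, and its limit differs from $u_k$ only on $\bigcup_{i\ge k}\{u_i\ne u_{i+1}\}$.

Suppose that $\operatorname{cl}\mathcal C$ contains the closed ball of radius $4c>0$ about $0$. Put
$$\mathcal K:=(-\infty,J(\bar w)]\times\mathcal S,\qquad J_\varepsilon(w):=\operatorname{dist}(G(w)+(\varepsilon,0),\mathcal K).$$
This functional is continuous and $J_\varepsilon(\bar w)\le\varepsilon$. Ekeland's principle gives $w_\varepsilon$ with $d(w_\varepsilon,\bar w)\le\sqrt\varepsilon$ and
$$J_\varepsilon(w)\ge J_\varepsilon(w_\varepsilon)-\sqrt\varepsilon\,d(w,w_\varepsilon)\quad\text{for all }w.\tag{3.6}$$
Let $p:=G(w_\varepsilon)+(\varepsilon,0)$ and $d_\varepsilon:=\operatorname{dist}(p,\mathcal K)$. For small $\varepsilon$, optimality gives $d_\varepsilon>0$. Also $\|p-G(\bar w)\|\le c/3$ and $\|Z_\theta(w_\varepsilon)-Z_\theta(\bar w)\|\le c/3$ for all $\theta$.

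Choose $k_1\in\mathcal K$ with $\|k_1-p\|\le2d_\varepsilon$, and put $y:=4c(k_1-p)/\|k_1-p\|$. By convexity, $\operatorname{dist}(p+\rho y,\mathcal K)\le d_\varepsilon-2c\rho$ for small $\rho>0$. Since $y$ is within $c/3$ of $\mathcal C$, there are $\theta\in\Xi$ and $k_2\in\mathcal K$ with
$$\|Z_\theta(w_\varepsilon)-(y+k_2-p)\|\le c.$$
The point
$$p+\rho(y+k_2-p)=(1-\rho)\Big(p+\frac{\rho}{1-\rho}\,y\Big)+\rho k_2$$
is within $d_\varepsilon-2c\rho$ of $\mathcal K$. Lemma 3.3(a) therefore gives $J_\varepsilon(w_\varepsilon^\rho)\le d_\varepsilon-c\rho+o(\rho)$. By (3.6), $c\le C\sqrt\varepsilon$, which is false for small $\varepsilon$. □

**Step 5. Compactness of the interaction between cohorts.** It remains to show that $\mathcal C$ has a supporting functional at $0$. This is the point at which the principle fails for general infinite-dimensional systems.

Solve the last equation of (2.4) for $r(\sigma)$ and use variation of constants. This gives $z^e=DF+RF$, where
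$$\begin{aligned}
(DF)(\sigma)&:=\int_{I_\sigma}\Phi\alpha\,dt+\Psi(\sigma)\gamma(\sigma)+\Phi^b(\sigma)\beta(\sigma),\\
(RF)(\sigma)&:=\int_{I_\sigma}\Phi\bar f_qr\,dt+\Psi(\sigma)\int_{\Sigma_\sigma}\bar h_x(\sigma,\sigma')z(\sigma,\sigma')\,d\sigma'.
\end{aligned}$$

**Lemma 3.5.** *If $F_k\to0$ weakly\* in $\mathcal F$, then $z^0_k\to0$, $z^e_k\to0$ weakly\*, and $RF_k\to0$ boundedly almost everywhere. Consequently, $R$ maps bounded sets to bounded subsets of $X$ that are relatively compact in $L_1$.*

*Proof.* The triples $(z^b_k,\ell\dot z_k,r_k)$ are bounded in $L_\infty$. Suppose that a subsequence converges weakly\* to $(z',\ell z'',r)$. By Fubini's theorem, $z_k$ then converges weakly\* on $Q$ to $z:=z'+\int_b^tz''ds$. Passing to the limit in (2.4), we find that $(z,r)$ solves the homogeneous system and so is zero. Thus the whole sequence of triples is weakly\* null.

This proves the claims about $z^0_k$ and $z^e_k$, and shows that the first term of $RF_k$ tends to $0$ for a.e. $\sigma$. For the second term, fix $t$ and write
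$$\int_{\Sigma_t}\bar h_xz_k\,d\sigma=\int_{\Sigma_t}\bar h_x(t,\sigma)z^b_k(\sigma)\,d\sigma+\int_{\Sigma_t}\int_{b(\sigma)}^t\frac{\bar h_x(t,\sigma)}{\ell(\sigma)}\,\ell(\sigma)\dot z_k(s,\sigma)\,ds\,d\sigma .$$
This tends to $0$ because $1/\ell$ is integrable on $Q$. The last assertion follows from the weak\* sequential compactness of balls in $\mathcal F$ and dominated convergence. □

We use this compactness in the following form. If $\mathcal Y\subset X$ is bounded and relatively compact in $L_1$, then
$$\nu_k\to0\text{ weakly in }L_1\quad\Longrightarrow\quad\sup_{y\in\mathcal Y}\Big|\int_\Sigma\nu_k\cdot y\,d\sigma\Big|\to0.\tag{3.7}$$
Indeed, any sequence $y_k\in\mathcal Y$ has a subsequence converging boundedly in measure to some $y\in X$. Then $\int\nu_k\cdot y\to0$. Moreover $\int\nu_k\cdot(y_k-y)\to0$, because a weakly convergent sequence in $L_1$ is uniformly integrable.

**Lemma 3.6.** *The set $\operatorname{cl}\mathcal C$ is weak\* compact.*

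*Proof.* Let $\mathcal A$ be the set of measurable selections $(\alpha,\zeta)$ of $\operatorname{cl\,co}\{(\Delta f,\Delta h)(t,\sigma,u):u\in U\}$. The pairs $(\ell\alpha,\zeta)$ form a convex set that is bounded in $L_\infty(Q)$ and closed in $L_2(Q)$, hence weak\* compact. The same holds for $\mathcal V$ and $\mathcal S_1$.

In the definition of $\mathcal C$, replace $F_\theta$ by $(\alpha,\bar\varphi_v(v'-\bar v),\int_{\Sigma_t}\zeta\,d\sigma)$ with $(\alpha,\zeta)\in\mathcal A$ and $v'\in\mathcal V$. By Lemma 3.5 we obtain a weak\* compact set $\mathcal C'\supset\mathcal C$.

Fix $\varepsilon>0$ and a countable dense subset of $U$. By Carathéodory's theorem, $(\ell\alpha,\zeta)(t,\sigma)$ is within $\varepsilon$ of a rational convex combination of $n+m+1$ vectors $(\ell\Delta f,\Delta h)(t,\sigma,u)$ with $u$ in this subset. There are countably many such combinations. Choosing the first suitable one at each point defines an element of $\Xi$. By (3.3), $\mathcal C$ is norm dense in $\mathcal C'$, so $\mathcal C'=\operatorname{cl}\mathcal C$. □

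**Step 6. Variations aimed at individual cohorts.** We now realize the sets of Definition 2.4, up to a compact error, by elements of $\mathcal C$. For $\tau=(\tau_1,\dots,\tau_L)$ we write $\|\tau\|_1:=\sum_j\|\tau_j\|_1$.

**Lemma 3.7.** *For every $\varepsilon>0$ there are $p_1,\dots,p_L\in X$ and a bounded linear operator $K=(K^0,K^e):L_\infty(\Sigma;\mathbb R^L)\to\mathbb R\times X$ with the following properties.*

(i) *$\max_j\nu\cdot p_j(\sigma)\ge\delta(\sigma,\nu)-\varepsilon|\nu|$ for all $\nu$ and a.e. $\sigma$.*

(ii) *$(0,\sum_j\tau_jp_j)+K\tau\in\mathcal C$ whenever $\tau_j\ge0$ and $\sum_j\tau_j\le1/2$.*

(iii) *$K^e$ maps bounded sets to sets that are relatively compact in $L_1$.*

(iv) *If $\mu\equiv1$, then $\|K\tau\|\le C\|\tau\|_1$, with $C$ independent of $\varepsilon$.*

*Proof.* Let $\nu_1,\dots,\nu_L$ be an $\varepsilon'$-net of the unit sphere. For $\nu=\nu_j$, choose $u_j,u_j'\in\mathcal U$, $v_j\in\mathcal V$, and $s_j\in\mathcal S_1$ that attain the four suprema in Definition 2.4 pointwise within $\varepsilon'$. Put
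$$p_j(\sigma):=\int_{I_\sigma}\Phi\Delta f(u_j)\,dt+\Psi(\sigma)\int_{\Sigma_\sigma}\Delta h(u_j')(\sigma,\sigma')\,d\sigma'+\Phi^b\bar\varphi_v(v_j-\bar v)+\bar x^e-s_j .$$
Then $|p_j|\le C$ and $\nu_j\cdot p_j\ge\delta(\sigma,\nu_j)-C\varepsilon'$. Since $\delta(\sigma,\cdot)$ is uniformly Lipschitz, (i) holds for small $\varepsilon'$.

Let $\tau$ be as in (ii). At the point $(t,\sigma)$ give weight $\tau_j(\sigma)$ to $u_j$, weight $\tau_j(t)$ to $u_j'$, and the remaining weight to $\bar u$. Take
$$v':=\bar v+\sum_j\tau_j(v_j-\bar v),\qquad s:=\bar x^e+\sum_j\tau_j(s_j-\bar x^e).$$
The resulting forcing $F^\tau$ is linear in $\tau$, and we define it for all bounded $\tau$ by the same formula. The element $(z^0,z^e+\bar x^e-s)$ of $\mathcal C$ has the form in (ii), with $K^0\tau:=z^0$ and
$$(K^e\tau)(\sigma):=(RF^\tau)(\sigma)+\sum_j\int_{I_\sigma}\tau_j(t)\Phi\Delta f(u_j')\,dt+\sum_j\Psi(\sigma)\int_{\Sigma_\sigma}\tau_j(\sigma')\Delta h(u_j)(\sigma,\sigma')\,d\sigma'.$$

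If a sequence of functions $\tau$ is weakly\* null, so are the forcings $F^\tau$. All three terms above then tend to $0$ boundedly almost everywhere, the first by Lemma 3.5. This proves (iii). If $\mu\equiv1$, the last two terms and the $L_1$ norm of $F^\tau$ are at most $C\|\tau\|_1$, and (iv) follows from (3.4). □

**Step 7. The case $\operatorname{ess\,inf}\mathfrak w=0$.** Here we construct a nonzero degenerate multiplier. There are disjoint sets $E_i\subset\{\mathfrak w<1/i\}$ of positive measure. To obtain them, choose subsets whose measures decrease by a factor of at least $3$, and remove from each all the later ones. On $E_i$ choose a measurable unit vector $n_i(\sigma)$ with $\delta(\sigma,n_i)+\delta(\sigma,-n_i)<1/i$. The definitions of $D$ and $\delta$ give
$$|n_i\cdot(DF_\theta+\bar x^e-s)|\le1/i\quad\text{a.e. on }E_i,\text{ for all }\theta\in\Xi,\ s\in\mathcal S_1.$$

On $E_i$ there is a weakly null sequence of functions with values $\pm1$. By Lemma 3.5 and (3.7), one of its terms, say $\epsilon_i$, is such that
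$$\nu_i:=\epsilon_in_i\mathbf 1_{E_i}/\operatorname{meas}E_i$$
satisfies $|\int\nu_i\cdot RF_\theta\,d\sigma|\le1/i$ for all $\theta$. Hence
$$\Big|\int_\Sigma\nu_i\cdot(z^e_\theta+\bar x^e-s)\,d\sigma\Big|\le2/i\quad\text{for all }\theta\in\Xi,\ s\in\mathcal S_1.$$

Let $\xi$ be a weak\* cluster point of $\{\nu_i\}$ in $X^*$. It vanishes on $\mathcal P$ and on $\mathcal S_1-\bar x^e$, hence on $\mathcal S-\bar x^e$. Every $\nu_i$ takes the value $1$ at $\sum_j\epsilon_jn_j\mathbf 1_{E_j}\in X$, so $\xi\ne0$. Thus $(0,\xi)$ is a nonzero degenerate multiplier.

If we split the indices into infinitely many infinite sets, we obtain such functionals carried by disjoint subsets of $\Sigma$. So the degenerate multipliers form an infinite-dimensional space.

**Step 8. The case $\operatorname{ess\,inf}\mathfrak w>0$.** By Lemma 3.4 there are points outside $\operatorname{cl}\mathcal C$ of norm at most $1/k$. By Lemma 3.6 they can be separated from $\operatorname{cl}\mathcal C$ by elements of the predual. We obtain $(\psi^0_k,\nu_k)\in\mathbb R\times L_1$ with $|\psi^0_k|+\|\nu_k\|_1=1$ and
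$$\psi^0_ky^0+\int_\Sigma\nu_k\cdot y\,d\sigma\le1/k\quad\text{for all }(y^0,y)\in\mathcal C.\tag{3.8}$$
Every weak\* cluster point of this sequence in $\mathbb R\times X^*$ is a multiplier. Suppose that zero is the only cluster point. Then $\psi^0_k\to0$, $\nu_k\to0$ weakly in $L_1$, and $\|\nu_k\|_1\to1$.

Let $\mathfrak w\ge4c>0$ almost everywhere, and apply Lemma 3.7 with $\varepsilon=c$. Property (i), used for $\nu$ and $-\nu$, gives
$$\max_j|\nu\cdot p_j(\sigma)|\ge c|\nu|.\tag{3.9}$$
Fix $j$. Let $\tau^k$ have the $j$th component $\frac12\mathbf 1_{\{\nu_k\cdot p_j>0\}}$ and all other components zero. By (ii) and (3.8),
$$\frac12\int_\Sigma(\nu_k\cdot p_j)^+d\sigma\le\frac1k-\psi^0_kK^0\tau^k-\int_\Sigma\nu_k\cdot K^e\tau^k\,d\sigma .$$
The right-hand side tends to $0$ by (iii) and (3.7). Since also $\int\nu_k\cdot p_j\,d\sigma\to0$, we get $\int|\nu_k\cdot p_j|\,d\sigma\to0$ for every $j$. By (3.9), $\|\nu_k\|_1\to0$, a contradiction. So a nonzero multiplier exists in this case too.

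**Step 9. The pointwise conditions.** By the Yosida–Hewitt theorem [19], each of $\psi,\chi,\eta$ is the sum of a functional given by a density and a functional carried by sets of arbitrarily small measure. Let $E\subset Q$ and $E'\subset(0,T)$ be such sets for $\psi$ and $\eta$.

Fix $u_0\in U$. In (2.8) take $u=u_0$ on an arbitrary measurable subset of $\{(t,\sigma)\in Q\setminus E:t\notin E'\}$, and $u=\bar u$ elsewhere. The singular parts do not contribute, so the integral of $H(\cdot,\cdot,u_0)-H(\cdot,\cdot,\bar u)$ over this subset is nonpositive. Letting the measures of $E$ and $E'$ tend to $0$, we get $H(\cdot,\cdot,u_0)\le H(\cdot,\cdot,\bar u)$ almost everywhere. Now let $u_0$ run through a countable dense set and use continuity in $u$. This is the first condition in (2.10). The second follows from (2.9) in the same way. Theorem 2.3 is proved. □

## 4. Proofs of the results on the multipliers

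**Proof of Theorem 2.5.** (a) The case $\operatorname{ess\,inf}\mathfrak w=0$ was settled in Step 7. Otherwise take $p_j$ and $K$ as in Step 8, and let $P(\sigma)$ be the matrix with columns $p_j(\sigma)$. By (3.9), $P^+:=P^*(PP^*)^{-1}$ is a bounded measurable right inverse of $P$.

Let all components of $\tau^0$ equal $1/(4L)$. For small $y\in X$, Lemma 3.7(ii) applies to $\tau^0+P^+y$. Hence $\mathcal P-\mathcal S$ contains a translate of the image of a ball of $X$ under $I+K_1$, where $K_1:=K^eP^+$.

By (iv), $K_1$ extends to a bounded operator from $L_1$ to $L_\infty$. It is therefore a Hilbert–Schmidt operator on $L_2$. By the Fredholm alternative, $(I+K_1)y=y'$ is solvable in $L_2$ exactly when $y'$ is orthogonal to a certain finite-dimensional subspace. If $y'\in X$, then $y=y'-K_1y\in X$. So $X_0:=(I+K_1)X$ is a closed subspace of finite codimension in $X$.

By the open mapping theorem, $\mathcal P-\mathcal S$ contains a translate of a ball of $X_0$. Choose finitely many further points of $\mathcal P-\mathcal S$ that, together with this ball, span its affine hull. Their convex hull with the ball has nonempty interior in that affine hull. This proves (a).

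(b) Apply Lemma 3.7 with $\varepsilon=c/2$. By (i), the convex hull of the vectors $p_j(\sigma)$ contains the ball of radius $c/2$ about $0$ whenever $\mathfrak n(\sigma)\ge c$. Let $E\subset\{\mathfrak n\ge c\}$ be measurable, and let $y\in X$ satisfy $|y|\le\mathbf 1_E$. There are measurable $\tau_j\ge0$ with $\sum\tau_j=\frac12\mathbf 1_E$ and $\sum\tau_jp_j=\frac c4y$. A multiplier is nonpositive on $\mathcal C$, so (ii) and (iv) give
$$\frac c4\langle\xi,y\rangle\le C(|\psi^0|+\|\xi\|)\operatorname{meas}E .$$
Thus on $\{\mathfrak n\ge c\}$ the variation of $\xi$ is dominated by the asserted multiple of Lebesgue measure, and the Radon–Nikodym theorem applies. The last claim follows from Theorem 2.3 and Step 1. □

**Proof of Theorem 2.7.** We rewrite the constraint on the youngest cohorts as a difference quotient, apply Theorem 2.3 with unbounded $\mu$, and then show that the multiplier can be transformed back.

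*Step 1. An equivalent problem.* Choose $a_0\in(0,\min\{T,\omega\})$ with $\int_0^{a_0}|B|\,da<1$, and put $Y:=(T-a_0,T)$. Then $\ell=T-\sigma$ on $Y$ and $\ell\ge a_0$ on $\Sigma_T\setminus Y$. On $L_\infty(\Sigma_T;\mathbb R^n)$ define
$$(\Lambda y)(\sigma):=y(\sigma)-\mathbf 1_Y(\sigma)\int_{\Sigma_T}B(T-\sigma')y(\sigma')\,d\sigma'.$$
If $\Lambda y=0$, then $y=\mathbf 1_Yy_0$ with $y_0=(\int_0^{a_0}B\,da)y_0$, so $y=0$. Since $I-\Lambda$ has finite rank, $\Lambda$ is invertible.

Consider a process near the optimal one. The function $t\mapsto B(t-\sigma)x(t,\sigma)$, extended by zero outside $I_\sigma$, jumps by $B(0)q^1(\sigma)$ at $t=\sigma>0$ and has no jump at $t=\sigma+\omega$. Integration in $\sigma$ shows that $q^1$ is Lipschitz, with
$$\dot q^1(t)=B(0)q^1(t)+\int_{\Sigma_t}\big(B'(t-\sigma)x+B(t-\sigma)\dot x\big)\,d\sigma .\tag{4.1}$$
The same identity holds for $(z_\theta,r^1_\theta)$. Introduce a new aggregate $q^3$ and a new state $x^\sharp$ by
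$$q^3=\varepsilon\int_{\Sigma_t}(B'x+Bf)\,d\sigma,\qquad\dot x^\sharp=\frac{\mathbf 1_Y}{\ell}\big(\varepsilon f-\varepsilon B(0)q^1-q^3\big),\qquad(x^\sharp)^b=0 .$$
For small fixed $\varepsilon>0$ the enlarged system satisfies (H2) with $\mu=1+1/\ell$. By (4.1), for $\sigma\in Y$,
$$x^\sharp(T,\sigma)=\frac{\varepsilon}{\ell(\sigma)}\big(x(T,\sigma)-q^1(T)\big)=\frac{\varepsilon}{\ell(\sigma)}(\Lambda x^e)(\sigma),$$
and likewise for the variations.

Prescribe $x^\sharp(T,\cdot)$ on $Y$ and $x(T,\cdot)$ on $\Sigma_T\setminus Y$ to have their optimal values, and leave everything else free. This constraint reads $\Lambda x^e=\Lambda\bar x^e$, so it is equivalent to the original one. Apply Theorem 2.3 to the enlarged problem. By (2.7), its multiplier vanishes on the free components. After multiplication by $\varepsilon$ on $Y$ and by $\ell$ on $\Sigma_T\setminus Y$, we get a nonzero pair $(\psi^0,\tilde\xi)\in\mathbb R\times L_\infty(\Sigma_T;\mathbb R^n)^*$ with $\psi^0\le0$ and
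$$\psi^0z^0_\theta+\langle\tilde\xi,\ell^{-1}\Lambda z^e_\theta\rangle\le0\quad\text{for all }\theta\in\Xi.\tag{4.2}$$
We normalize it by $|\psi^0|+\|\tilde\xi\|=1$. From now on only the original system is used.

*Step 2. Test variations.* By (2.11) and the net argument of Lemma 3.7, there are finitely many $u_j\in\mathcal U$ such that the convex hull of the vectors
$$p_j(\sigma):=\frac1{\ell(\sigma)}\int_{I_\sigma}\Phi\Delta f(u_j)\,dt$$
contains the ball of radius $c/2$ about $0$ for a.e. $\sigma\in\Sigma_T$. Let $y\in X$ vanish outside $\Sigma_T$, with $\|y\|\le c/2$. Write $y=\sum\tau_jp_j$ with measurable $\tau_j\ge0$ and $\sum\tau_j=2|y|/c$. Let $\theta$ give weight $\tau_j(\sigma)$ to $u_j$ and the rest to $\bar u$, with $v'=\bar v$. Write $(z,r)$ for $(z_\theta,r_\theta)$, and put
$$\Gamma(t):=\int_{\Sigma_t}|y|\,d\sigma,\qquad\Theta:=\int_\Sigma\ell|y|\,d\sigma=\int_0^T\Gamma\,dt .$$

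The forcing satisfies $|\alpha|\le C|y|$, $\beta=0$, and $|\gamma|\le C\Gamma$. Lemma 3.1, the identity $r^1=\int Bz\,d\sigma$, and (4.1) give
$$|z^0|+|r^1(t)|+\int_{\Sigma_t}|z|\,d\sigma\le C\Theta,\qquad|r(t)|+|\dot r^1(t)|\le C(\Gamma(t)+\Theta).$$
By variation of constants, $z^e=\ell y+\Phi^bz^b+\int_{I_\sigma}\Phi\bar f_qr\,dt$, where $z^b=r^1$ for $\sigma>0$ and $z^b=0$ for $\sigma<0$. On $\Sigma_T\setminus Y$ this gives $|\Lambda z^e-\ell y|\le C\Theta$. On $Y$ it gives
$$\Lambda z^e-\ell y=(\Phi^b-I)r^1(\sigma)+\big(r^1(\sigma)-r^1(T)\big)+\int_\sigma^T\Phi\bar f_qr\,dt,$$
where $|\Phi^b-I|\le C\ell$. In both cases
$$|\ell^{-1}\Lambda z^e-y|(\sigma)\le C\Big(\Theta+\frac1{\ell(\sigma)}\int_{I_\sigma}\Gamma\,dt\Big)\le C\int_{\Sigma_T}k(\sigma,\sigma')|y(\sigma')|\,d\sigma',\tag{4.3}$$
where $k(\sigma,\sigma'):=\min\{1,\ell(\sigma')/\ell(\sigma)\}$. The last inequality uses $\operatorname{meas}(I_\sigma\cap I_{\sigma'})\le\ell(\sigma)k(\sigma,\sigma')$ and $\ell(\sigma')\le\omega k(\sigma,\sigma')$.

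*Step 3. Regularity of the multiplier.* Since $k\le1$, (4.2) and (4.3) give $\langle\tilde\xi,y\rangle\le C\|y\|_1$. By homogeneity this holds for all bounded $y$, so $\tilde\xi$ is a bounded function $\tilde\nu$. Using (4.2) and (4.3) again, we obtain
$$|\tilde\nu(\sigma')|\le C\ell(\sigma')+C\int_{\Sigma_T}k(\sigma,\sigma')|\tilde\nu(\sigma)|\,d\sigma\quad\text{for a.e. }\sigma'\in\Sigma_T .$$
The function $\ell^{-1/2}$ is integrable on $\Sigma_T$. Hence the bound $k\le(\ell(\sigma')/\ell(\sigma))^{1/2}$ yields $|\tilde\nu|\le C\ell^{1/2}$. The bound $k\le\ell(\sigma')/\ell(\sigma)$ then yields $|\tilde\nu|\le C\ell$.

Therefore the function
$$\nu(\sigma):=\Lambda^*(\tilde\nu/\ell)(\sigma)=\frac{\tilde\nu(\sigma)}{\ell(\sigma)}-B(T-\sigma)^*\int_Y\frac{\tilde\nu}{\ell}\,d\sigma',$$
extended by zero outside $\Sigma_T$, is bounded. As $\Lambda$ is invertible, $(\psi^0,\nu)\ne(0,0)$. Inequality (4.2) becomes $\psi^0z^0_\theta+\int\nu\cdot z^e_\theta\,d\sigma\le0$, which gives (2.8) and (2.9). Condition (2.7) holds because $S(\sigma)$ is a point on $\Sigma_T$. The adjoint state is bounded by Step 1 of section 3. □

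## 5. An example: Optimal birth control

Consider $n$ interacting species whose fertility levels are controlled. Thus $U$ is a single point, $q^1\in\mathbb R^n$ lists the reproductive populations, and
$$\varphi(\sigma,q,v)=\operatorname{diag}(v)\,q^1\quad\text{for }\sigma>0,$$
where $V$ is a box with nonempty interior. Let $T\ge\omega$, prescribe the profile $y(T,\cdot)$, and assume (H2) with $\mu\equiv1$. The linear scalar case is a problem of the type studied in [3].

Suppose that the components of $\bar q^1$ are bounded away from zero on $\Sigma_T$. For $\sigma\in\Sigma_T$ we have
$$\delta(\sigma,\nu)=\max_{v\in V}\nu\cdot\Phi^b(\sigma)\operatorname{diag}(\bar q^1(\sigma))(v-\bar v(\sigma)),$$
and for the other cohorts $\delta(\sigma,\nu)\ge|\nu|$. Hence $\operatorname{ess\,inf}\mathfrak w>0$, and $\mathfrak n(\sigma)\ge c\operatorname{dist}(\bar v(\sigma),\partial V)$ on $\Sigma_T$ for some $c>0$.

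By Theorem 2.5, $\mathcal P-\mathcal S$ is finite-codimensional, whatever the nonlinear interaction between the species. The singular part of a multiplier is confined to those birth dates in $\Sigma_T$ at which $\bar v$ comes arbitrarily close to $\partial V$. If $\bar v$ stays away from $\partial V$ on $\Sigma_T$, the classical principle holds with bounded adjoint functions.

The last condition cannot be dropped, even for one species and smooth data. Take $\omega=1$ and $T=2$. Let $B\ge0$ be a smooth function on $\mathbb R$, with compact support in $(0,1)$, that does not vanish identically on $(1/2,1)$. Consider
$$y_t+y_a=0,\qquad y(0,a)=1,\qquad y(t,0)=v(t)q(t),\qquad q(t)=\int_0^1B(a)y(t,a)\,da,\qquad1\le v\le3 .$$
Here $x$ depends only on $\sigma$, and $q$ is continuous and positive for every control. Let $\bar y$ be generated by
$$\bar v(t):=3-\tfrac12\big(t-\tfrac32\big)^2,$$
which lies in the interior of $[1,3]$ except at $t=3/2$. We minimize
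$$J=\int_0^2\!\!\int_0^1B(\tfrac32-t+a)\,y(t,a)\,da\,dt=\int_\Sigma\ell(\sigma)B(\tfrac32-\sigma)x(\sigma)\,d\sigma$$
subject to $y(2,\cdot)=\bar y(2,\cdot)$.

**Proposition 5.1.** *The control $\bar v$ is globally optimal, and it has no nonzero multiplier $(\psi^0,\nu)$ with $\nu\in L_1$.*

*Proof.* The constraint says that $x=\bar x$ on $(1,2)$. Since $\ell=1$ on $(0,1)$, the difference $J-q(3/2)$ is the same for all feasible controls. Feasibility also gives $\bar v\bar q=vq\le3q$ almost everywhere on $(1,2)$. By continuity, $3\bar q(3/2)\le3q(3/2)$, so $\bar v$ is optimal.

Let $(\psi^0,\nu)$ be a multiplier with $\nu\in L_1$. By (2.7), $\nu=0$ outside $(1,2)$. Since $\bar v$ is interior almost everywhere and $\bar q>0$, (2.10) gives $\chi=0$ on $(0,2)$. Every bounded function $z(\sigma)$ supported in $(0,2)$ solves (2.4) with $\alpha=0$, $\gamma=0$, and $\beta=(z-\bar vr)\mathbf 1_{(0,2)}$. Hence (2.5) implies
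$$\psi^0\ell(\sigma)B(\tfrac32-\sigma)+\nu(\sigma)=0\quad\text{a.e. in }(0,2).$$
On $(1/2,1)$ this forces $\psi^0=0$, and then $\nu=0$. □

Thus a maximum principle with an integrable terminal multiplier is false for this class of problems unless further assumptions are made. In the example, nonzero multipliers exist by Theorem 2.3. Each of them has a nonzero singular part, and by Theorem 2.5(b) that part is carried by every neighborhood of the single birth date $\sigma=3/2$.

## REFERENCES

[1] J. F. Bonnans and J. Gianatti, *Optimal control of state constrained age-structured problems*, SIAM J. Control Optim., 58 (2020), pp. 2206–2235.

[2] M. Brokate, *Pontryagin's principle for control problems in age-dependent population dynamics*, J. Math. Biol., 23 (1985), pp. 75–101.

[3] W. L. Chan and B. Z. Guo, *Optimal birth control of population dynamics*, J. Math. Anal. Appl., 144 (1989), pp. 532–552.

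[4] F. Colonius, *The maximum principle for relaxed hereditary differential systems with function space end condition*, SIAM J. Control Optim., 20 (1982), pp. 695–712.

[5] A. V. Dmitruk and N. P. Osmolovskii, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, SIAM J. Control Optim., 60 (2022), pp. 1919–1941.

[6] Yu. V. Egorov, *Necessary conditions for optimality of control in Banach spaces*, Mat. Sb., 64 (1964), pp. 79–101 (in Russian).

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[8] H. O. Fattorini, *A unified theory of necessary conditions for nonlinear nonconvex control systems*, Appl. Math. Optim., 15 (1987), pp. 141–185.

[9] G. Feichtinger, G. Tragler, and V. M. Veliov, *Optimality conditions for age-structured control systems*, J. Math. Anal. Appl., 288 (2003), pp. 47–68.

[10] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, *Existence of probability measures with given marginals*, Ann. Probab., 19 (1991), pp. 1781–1797.

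[11] J. F. C. Kingman and A. P. Robertson, *On a theorem of Lyapunov*, J. London Math. Soc., 43 (1968), pp. 347–351.

[12] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *A Pontryagin maximum principle for infinite-dimensional problems*, SIAM J. Control Optim., 49 (2011), pp. 2155–2182.

[13] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, *On the geometry of the Pontryagin maximum principle in Banach spaces*, Set-Valued Var. Anal., 23 (2015), pp. 443–463.

[14] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[15] X. Liu, Q. Lü, H. Zhang, and X. Zhang, *Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems*, preprint, arXiv:2102.00652.

[16] X. Liu, Q. Lü, and X. Zhang, *Finite codimensional controllability and optimal control problems with endpoint state constraints*, J. Math. Pures Appl., 138 (2020), pp. 164–203.

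[17] N. P. Osmolovskii and V. M. Veliov, *Optimal control of age-structured systems with mixed state-control constraints*, J. Math. Anal. Appl., 455 (2017), pp. 396–421.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.
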